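\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gh}{\hat{\mathcal{G}}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Pah}{\widehat{\mathrm{Pa}}}
\newcommand{\Ch}{\mathrm{Ch}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Disentangling Dynamical Systems by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learnt model can reproduce every trajectory of a dynamical system while mixing up its physical parameters.
A theorem of Baumgartner, Lei, Watson and Posner says that a model as sparse as the true system recovers the parameters up to permutation and element-wise diffeomorphism, provided the true graph meets a graphical criterion.
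We give a self-contained proof of under a page, whose core is one count of dimensions and one intersection of subspaces.
It uses no determinant expansion, matching or Boolean matrix algebra, and it gives the permutation by a formula.
The same argument covers state-dependent local graphs.
Read with its hypotheses exactly as printed, the original statement is false.
We therefore prove it in corrected form, and show by counterexamples that none of the corrections can be dropped.
The two main ones are that path connectedness is read at a fixed parameter, and that variability holds on a dense set of parameters.
\end{abstract}

\noindent\textbf{Keywords:} causal representation learning, system identification, mechanism sparsity

\section{Introduction}

Classical system identification fits coefficients in a prescribed family of equations, so its parameters have a meaning from the outset \citep{brunton2016}.
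A neural model needs no such family, but any invertible mixture of the physical parameters serves it equally well.
Treating parameter estimation as representation learning \citep{yao2024}, \citet{blwp} remove this ambiguity through sparsity.
If each true parameter is singled out by the set of state components it affects, then a model with no more parameter-to-state edges than the true system has to recover the parameters separately.

Their proof takes five lemmas and nine steps, and follows the standard method of \citet{lachapelle2022,lachapelle2026}.
That method begins by choosing a permutation among the non-zero entries of an invertible Jacobian.
It then compares the two graphs along this permutation and works back to the Jacobian to rule out its other entries.

Our observation is that no permutation has to be chosen.
The gradients of a state component with $k$ true parents span a $k$-dimensional space, so that component needs at least $k$ parents in any coordinates.
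A model with no edges to spare must therefore span exactly the same space with its own parents.
Intersecting these spaces leaves the coordinate axes, which proves the theorem.
This paper makes three contributions:
\begin{itemize}[noitemsep]
\item A short proof of the identifiability theorem, using the chain rule and elementary facts about bases.
\item The local-graph extension, by the same proof with a larger index set.
\item Counterexamples to the printed hypotheses, which account for each correction we make.
\end{itemize}

\section{Identifiability of System Parameters}
\label{sec:theory}

This section states the theorem and explains why it holds. The complete proof is in appendix~\ref{app:main}.
Assumptions are numbered as in \citet{blwp}, and section~\ref{sec:printed} lists where their content differs.

\subsection{Problem Setting}

Let $\X\subseteq\R^d$ be a non-empty state space and let $\Theta,\hat\Theta\subseteq\R^n$ be open.
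The true system $\mathcal S$ has transition map $f:\X\times\Theta\to\X$, and the learnt system $\hat{\mathcal S}$ has transition map $\hat f:\X\times\hat\Theta\to\X$.
With $f_\theta=f(\cdot,\theta)$, the trajectory from $x$ over a horizon $T\ge1$ is
\[
h_T(x,\theta)=\big(x,\ f_\theta(x),\ \dots,\ f_\theta^T(x)\big),
\]
and $\hat h_T$ is defined likewise. Any state may start a trajectory.\footnote{The path-connectedness condition of \citet{blwp}, recalled in section~\ref{sec:printed}, already forces this: take $\X_A$ to be a single state.}

\begin{assumption}[Parameter Influence]
\label{as:inj}
For each $x$, the maps $h_T(x,\cdot)$ and $\hat h_T(x,\cdot)$ are injective.
\end{assumption}

\begin{assumption}[Observational Equivalence]
\label{as:obs}
For each $x$ there is a $C^1$ diffeomorphism $v(\cdot,x):\Theta\to\hat\Theta$ such that
$h_{T+1}(x,\theta)=\hat h_{T+1}(x,v(\theta,x))$ for all $\theta$.
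\end{assumption}

\begin{assumption}[Causal Graphs]
\label{as:graph}
Both transition maps are continuous, and are $C^1$ in the parameter.
The graph $\G$ has an edge from parameter $i$ to output $a$ exactly when $\partial f_a/\partial\theta_i$ is not identically zero.
The graph $\Gh$ is obtained from $\hat f$ in the same way.
\end{assumption}

We write $\Pa(a)$ and $\Ch(i)$ for parents and children in $\G$, and $\Pah(a)$ for parents in $\Gh$.
The numbers of edges are $\|\G\|_0=\sum_a|\Pa(a)|$ and $\|\Gh\|_0=\sum_a|\Pah(a)|$.
An intersection over an empty family means the whole ambient set.

The map $v$ is the \emph{entanglement map}.
The \emph{entanglement graph} records which derivatives $\partial v_j/\partial\theta_k$ are not identically zero.
Following \citet[appendix B.2]{blwp}, we call the representation \emph{disentangled} if $v$ does not depend on $x$ and the entanglement graph is a permutation.

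\subsection{Graphical Criterion}

Three further assumptions enter the theorem. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$.

\begin{assumption}[Path Connectedness]
\label{as:path}
For no $\theta$ can $\X$ be partitioned into two or more non-empty, relatively closed sets, each mapped into itself by $f_\theta$.
\end{assumption}

\begin{assumption}[Sparsity]
\label{as:sparse}
$\|\Gh\|_0\le\|\G\|_0$.
\end{assumption}

\begin{assumption}[Sufficient Variability]
\label{as:var}
The set $\Theta_*$ of parameters $\theta$ for which
\begin{equation}
\spn\{\nabla_\theta f_a(x,\theta):x\in\X\}=\spn\{e_i:i\in\Pa(a)\}\qquad\text{for every output }a
\label{eq:var}
\end{equation}
is non-empty.
\end{assumption}

\begin{theorem}[Disentanglement of System Parameters]
\label{thm:main}
Suppose that assumptions~\ref{as:inj}--\ref{as:graph} hold, together with the following.
\begin{enumerate}[noitemsep]
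\item Either $\mathcal S$ is path connected (assumption~\ref{as:path}), or $v$ is already known not to depend on $x$.
\item The learnt graph has no more edges than the true one (assumption~\ref{as:sparse}).
\item The true Jacobian varies sufficiently (assumption~\ref{as:var}).
\end{enumerate}
Suppose also that $\G$ meets the graphical criterion
\begin{equation}
\bigcap_{a\in\Ch(i)}\Pa(a)=\{i\}\qquad\text{for every }i.
\label{eq:criterion}
\end{equation}
Then $v$ does not depend on $x$, the formula
\begin{equation}
\bigcap_{a\in\Ch(i)}\Pah(a)=\{\pi(i)\}
\label{eq:pi}
\end{equation}
defines a permutation $\pi$, and $\partial v_{\pi(i)}/\partial\theta_k=0$ for all $k\neq i$ on the closure of $\Theta_*$ in $\Theta$.

In particular, if $\Theta_*$ is dense, the representation is disentangled.
On every convex open subset of $\Theta$, and so on $\Theta$ itself when it is convex, there are then one-dimensional diffeomorphisms $c_i$ with
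\[
\hat\theta_{\pi(i)}=c_i(\theta_i),\qquad i=1,\dots,n.
\]
\end{theorem}

The mechanism fits in one line. At a point of $\Theta_*$, the chain rule gives
\[
\spn\{e_i:i\in\Pa(a)\}\ \subseteq\ \spn\{\nabla v_j:j\in\Pah(a)\}.
\]
Sparsity leaves no room for any of these inclusions to be strict.
Intersecting over the children of $i$ reduces the left side to the $i$th axis, so the right side reduces to the span of a single gradient along that axis.

Assumption~\ref{as:path} holds if, for each $\theta$, all trajectories have a common limit point in $\X$, because every piece of a partition would contain that point.
It also holds if each $f_\theta$ has a dense trajectory.
Density of $\Theta_*$ is automatic when $\Theta$ is connected and $f$ is real-analytic in $\theta$: one point of variability then suffices, with no analyticity asked of the learnt model (appendix~\ref{app:analytic}).

\subsection{Identifiability with State-Dependent Local Causal Graphs}
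\label{sec:local}

Let $\X_1,\dots,\X_b$ be regions of the state space.
Restricting $f$ and $\hat f$ to $x\in\X_l$ defines local graphs $\G_l$ and $\Gh_l$, with parents and children $\Pa_l$, $\Pah_l$ and $\Ch_l$.
Replace assumption~\ref{as:sparse} by $\sum_l\|\Gh_l\|_0\le\sum_l\|\G_l\|_0$.
Let $\Theta_*$ be the set where \eqref{eq:var} holds for every $l$, with $\X_l$ and $\Pa_l$ in place of $\X$ and $\Pa$.
Theorem~\ref{thm:main} then holds under the local criterion of \citet{blwp},
\begin{equation}
\bigcap_{l=1}^b\ \bigcap_{a\in\Ch_l(i)}\Pa_l(a)=\{i\}\qquad\text{for every }i,
\label{eq:local}
\end{equation}
with $\pi(i)$ given by the corresponding intersection of the sets $\Pah_l(a)$ (appendix~\ref{app:local}).
One total edge budget is enough here, whereas the original imposes a budget in each region.

\section{Relation to the Printed Statement}
\label{sec:printed}

The graphical criterion, the sparsity bound and the $C^1$ regularity of the models are those of \citet[Theorem 1]{blwp}.
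Condition \eqref{eq:var} is weaker than their spanning condition.
They ask that the full Jacobians span all matrices supported on $\G$, and \eqref{eq:var} follows by taking one row at a time.
On the points below, however, the printed hypotheses do not imply the conclusion.
The examples are verified in appendix~\ref{app:examples}.

\paragraph{Path Connectedness.}
The printed condition asks that, for each partition of $\X$ into non-empty sets $\X_A$ and $\X_B$, some trajectory with \emph{some} parameter leads from $\X_A$ to $\X_B$.
Their Lemma~1 deduces that $v$ is independent of $x$.
But $v(\theta,\cdot)$ need only be constant along the trajectories of $\theta$ itself.
In Example~A, a learnt parameter absorbs a conserved quantity and the theorem fails.
Imposing the printed condition for each fixed $\theta$ repairs this.
It implies assumption~\ref{as:path}, on taking $\X_A$ to be one of the invariant pieces.

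\paragraph{Variability.}
The printed theorem draws a conclusion about all of $\Theta$ from variability at one parameter.
Theorem~\ref{thm:main} keeps that hypothesis and obtains the conclusion on the closure of $\Theta_*$.
Example~B shows that parameters can be mixed outside this closure.

\paragraph{Regularity, Horizon and Domain.}
The original proof treats $v$ as a diffeomorphism (Step~3) and restarts rollouts from later states (Lemma~1).
Neither follows from the printed hypotheses (Examples~C and~D).
Assumption~\ref{as:obs} therefore states the first, and secures the second by matching one extra time step.
The original also passes from a permutation entanglement graph to globally defined maps $c_i$.
We prove the first property for every open $\Theta$, while the second needs some condition on the domain (Example~E).

\paragraph{Scope.}
The changes to path connectedness, regularity and horizon exclude no pair of systems for which the original conclusion is true.
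That conclusion makes $v$ a state-independent diffeomorphism.
Hence $f(x,\theta)=\hat f(x,v(\theta))$, trajectories agree over every horizon, and both assumption~\ref{as:obs} and the second alternative of hypothesis~1 hold.

\section{Related Works}
\label{sec:related}

The theorem and its local version are due to \citet{blwp}.
Mechanism sparsity, with its spanning assumption and graphical criterion, comes from \citet{lachapelle2022}.
It was extended to arbitrary graphs by \citet{lachapelle2022partial}, and to nonparametric models by \citet{lachapelle2026}, who assume variability at almost every latent value.
\citet{zheng2022} and \citet{zheng2023} apply the criterion to nonlinear ICA with a row-wise spanning assumption.
\citet{zheng2026} study the identifiability of intersections and differences of parent sets.

Several of our ingredients come from this literature: turning variability into a support constraint, playing that constraint against the edge budget, and intersecting coordinate subspaces.
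\citet{lachapelle2026} also compare dimensions, to show that graph-preserving matrices are closed under inversion.
The proofs of this type known to us first extract a permutation from the support of an invertible matrix, usually through the Leibniz formula, and count edges along it.
In the nonparametric case that permutation is chosen point by point, and one must then show that a single choice works everywhere.
Counting dimensions first removes both stages, since \eqref{eq:pi} mentions only the two graphs.
Steps~2 and~3 of appendix~\ref{app:main} replace Lemmas~2--5 of \citet{blwp} and the graph arithmetic on which they rest.

The closest precedent for our intersection step is in sparse dictionary learning.
\citet{hillar2015} and \citet{garfinkle2019} recover individual dictionary columns by intersecting the spans of sets of columns.
Criterion \eqref{eq:criterion} is what the latter call the \emph{singleton intersection property}.
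Our Step~3 is their idea in the easy case of two bases and no noise.

\section{Conclusion}

Parameter identifiability under mechanism sparsity reduces to two facts of linear algebra.
Nested subspaces of equal dimension coincide, and spans of subsets of a basis intersect as their index sets do.
These facts give the global and local criteria together, and they name the permutation.

\paragraph{Limitations and Future Work.}
We have proved a corrected statement, since the literal one is false.
Assumption~\ref{as:path} excludes systems with a non-constant continuous conserved quantity, such as energy.
For those systems, Theorem~\ref{thm:main} applies once state independence of $v$ is secured in some other way.
It would be useful to know which conservative systems obtain it from sparsity alone.

\appendix

\section{Formal Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

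\begin{proof}
\textbf{Step 1: remove the state.}
Fix $\theta$. By assumptions~\ref{as:inj} and~\ref{as:obs}, each level set of $v(\theta,\cdot)$ has the form
\[
\{x:v(\theta,x)=\hat\theta\}=\{x:h_T(x,\theta)=\hat h_T(x,\hat\theta)\},
\]
so it is closed in $\X$.
If $x$ lies in this set, then $h_{T+1}(x,\theta)=\hat h_{T+1}(x,\hat\theta)$, and deleting the first entry shows that $f_\theta(x)$ lies in it too.
The non-empty level sets partition $\X$, so under assumption~\ref{as:path} there is only one.
In either case of hypothesis~1 we may thus write $v=v(\theta)$, and the first time step gives
\begin{equation}
f(x,\theta)=\hat f(x,v(\theta))\qquad\text{for all }x,\theta.
\label{eq:factor}
\end{equation}

\medskip\noindent\textbf{Step 2: count dimensions.}
Fix $\theta\in\Theta_*$.
Since $v$ is a diffeomorphism, the vectors $u_j=\nabla v_j(\theta)$ form a basis of $\R^n$.
Differentiating \eqref{eq:factor} gives
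\[
\nabla_\theta f_a(x,\theta)=\sum_{j\in\Pah(a)}\frac{\partial\hat f_a}{\partial\hat\theta_j}(x,v(\theta))\,u_j .
\]
Letting $x$ vary and using \eqref{eq:var}, we obtain
\begin{equation}
\spn\{e_k:k\in\Pa(a)\}\ \subseteq\ \spn\{u_j:j\in\Pah(a)\}\qquad\text{for every }a.
\label{eq:incl}
\end{equation}
The dimensions on the left sum to $\|\G\|_0$, and those on the right sum to $\|\Gh\|_0\le\|\G\|_0$.
Hence every inclusion in \eqref{eq:incl} is an equality.

\medskip\noindent\textbf{Step 3: intersect.}
Coordinates in a basis are unique, so the intersection of the spans of several subsets of a basis is the span of their intersection.
Intersect the equalities \eqref{eq:incl} over $a\in\Ch(i)$ and apply \eqref{eq:criterion}:
\[
\R e_i=\spn\Big\{u_j:\ j\in\bigcap_{a\in\Ch(i)}\Pah(a)\Big\}.
\]
The index set on the right therefore has exactly one element, $\pi(i)$, and $u_{\pi(i)}$ is a non-zero multiple of $e_i$.
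Different $i$ give different axes, so $\pi$ is a permutation.
The index set does not involve $\theta$.
Thus $\partial v_{\pi(i)}/\partial\theta_k=0$ for $k\ne i$ on all of $\Theta_*$, and by continuity on its closure.

\medskip
If $\Theta_*$ is dense, these derivatives vanish on $\Theta$, and $\partial v_{\pi(i)}/\partial\theta_i$ vanishes nowhere because the Jacobian of $v$ is invertible.
So the entanglement graph is $\pi$.
In a convex open subset of $\Theta$, two points with the same $i$th coordinate are joined by a segment along which $v_{\pi(i)}$ is constant.
There $v_{\pi(i)}(\theta)=c_i(\theta_i)$, where $c_i$ is $C^1$ on an interval with non-vanishing derivative, and is therefore a diffeomorphism onto its image.
\end{proof}

\subsection{Analytic Systems}
\label{app:analytic}

Let $\theta^*\in\Theta_*$.
For each output $a$, choose $|\Pa(a)|$ states at which the gradients $\nabla_\theta f_a(\cdot,\theta^*)$ are linearly independent.
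Let $D_a(\theta)$ be the determinant of the gradients at these states and at $\theta$, restricted to the coordinates in $\Pa(a)$.
The product $D=\prod_aD_a$ is continuous and non-zero at $\theta^*$, and $\{D\neq0\}\subseteq\Theta_*$.
Hence $\Theta_*$ is always open.
If $\Theta$ is connected and each $f(x,\cdot)$ is real-analytic, then $D$ is analytic and cannot vanish on a non-empty open set, so $\Theta_*$ is dense. \qed

\subsection{Extension to Local Causal Graphs}
\label{app:local}

Step~1 is unchanged.
In Step~2, let $x$ vary within $\X_l$.
This gives \eqref{eq:incl} for each pair $(l,a)$, with $\Pa_l(a)$ and $\Pah_l(a)$ as index sets.
Summing dimensions over all pairs makes each inclusion an equality.
In Step~3, intersect over the pairs with $a\in\Ch_l(i)$ and apply \eqref{eq:local}.
The rest of the proof is the same. \qed

\medskip
Density may be checked in each region separately.
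The set of parameters at which a given region has variability is open, by the argument of appendix~\ref{app:analytic}, and a finite intersection of dense open sets is dense.

\section{Discussion of the Assumptions}
\label{app:examples}

The examples below justify section~\ref{sec:printed} and play no part in the proof.
Examples~A--D satisfy all the printed hypotheses of \citet[Theorem 1]{blwp}.
Two remarks shorten the checks.
\begin{itemize}[noitemsep]
\item The printed variability condition holds at $\theta$ if the $\|\G\|_0$ derivatives attached to the edges are linearly independent functions of $x$. Indeed, no non-zero linear form on the matrices supported on $\G$ then annihilates all the Jacobians.
\item The printed path-connectedness condition holds if any state can be moved to any other in two steps, with a free choice of parameter at each step. On such a path from $\X_A$ to $\X_B$, one of the two steps crosses from $\X_A$ to $\X_B$.
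\end{itemize}

\paragraph{Example A. A Conserved Quantity.}
Let $\X=\R^3$ and $\Theta=\hat\Theta=\R^2$. Put $q(x,\theta)=\sinh x_2+\sinh(\theta_2-x_2)$ and
\begin{align*}
f(x,\theta)&=\big(e^{x_1}\theta_1,\ \ \theta_2-x_2,\ \ e^{-x_1}(\theta_1+q(x,\theta))\big),\\
\hat f(x,\hat\theta)&=\big(e^{x_1}\hat\theta_1,\ \ \arsinh(\hat\theta_2-\hat\theta_1-\sinh x_2),\ \ e^{-x_1}\hat\theta_2\big),\\
v(\theta,x)&=\big(\theta_1,\ \ \theta_1+q(x,\theta)\big).
\end{align*}
In both systems one step determines the parameter.
Each $v(\cdot,x)$ is a diffeomorphism of $\R^2$, and $f(x,\theta)=\hat f(x,v(\theta,x))$.
Since $q(f_\theta(x),\theta)=q(x,\theta)$, the trajectories agree over every horizon.

The true parent sets are $\{1\},\{2\},\{1,2\}$, which meet \eqref{eq:criterion}.
The learnt ones are $\{1\},\{1,2\},\{2\}$, so both graphs have four edges.
The true edge derivatives $e^{x_1}$, $1$, $e^{-x_1}$ and $e^{-x_1}\cosh(\theta_2-x_2)$ are linearly independent for every $\theta$.

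To move from $x$ to $z$, choose $s$ with $z_1+\sinh s+\sinh z_2=z_3$.
The parameter $(0,x_2+s)$ takes $x$ to a state with first coordinates $(0,s)$, and the parameter $(z_1,s+z_2)$ takes that state to $z$.

All the printed hypotheses therefore hold.
Yet $\hat\theta_2$ depends on $x$, and at every $x$ it depends on both $\theta_1$ and $\theta_2$.
The hypothesis of Theorem~\ref{thm:main} that fails is the first: the level sets of $q(\cdot,\theta)$ are closed and invariant.

\paragraph{Example B. Variability on a Non-Dense Set.}
Let $g:\R\to\R$ be a smooth surjection that vanishes on $[-1,1]$ and has $g'>0$ elsewhere.
With $\X=\R^4$ and $\Theta=\hat\Theta=\R^2$, put
\[
f(x,\theta)=\big(g(\theta_1),\ \ e^{x_1}\theta_1+e^{2x_1}\theta_2,\ \ e^{3x_1}\theta_1-e^{4x_1}\theta_2+\sinh 4x_1,\ \ x_2+x_1g(\theta_2)\big).
\]
The two middle outputs determine $\theta$, their determinant being $-2e^{5x_1}$.
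The parent sets $\{1\},\{1,2\},\{1,2\},\{2\}$ meet \eqref{eq:criterion}.
At $\theta=(2,2)$ the six edge derivatives are non-zero multiples of $1,e^{x_1},e^{2x_1},e^{3x_1},e^{4x_1},x_1$, and so are independent.
The map $f_\theta^3$ is constant, which gives assumption~\ref{as:path}.

The printed path-connectedness condition holds too.
One step from any state reaches a state $y$ with any prescribed $y_1,y_2$.
To arrange $f(y,\theta)=z$, choose $\theta_1$ with $g(\theta_1)=z_1$.
Then use the intermediate value theorem to choose $y_1$ with
\[
2e^{3y_1}\theta_1-e^{2y_1}z_2+\sinh4y_1=z_3 .
\]
Finally, solve the second output for $\theta_2$ and the fourth for $y_2$.
The displayed equation makes the third output equal to $z_3$.

Now let $v$ rotate each circle about the origin by an angle that depends smoothly on the radius, equal to $\pi/4$ for $|\theta|\le1/2$ and to $0$ for $|\theta|\ge1$.
This is a diffeomorphism of $\R^2$. Set $\hat f(x,\hat\theta)=f(x,v^{-1}(\hat\theta))$.
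We have $g(\theta_i)=g(v_i(\theta))$, since both sides vanish on the unit disc and $v$ is the identity outside it.
So the first and last outputs keep a single parent, and $\|\Gh\|_0\le6=\|\G\|_0$.
Assumptions~\ref{as:inj}--\ref{as:var} all hold, yet $v$ mixes the two parameters near the origin.

\paragraph{Example C. A Singular Reparametrisation.}
Let $\X=\Theta=\hat\Theta=\R$, $f(x,\theta)=\theta$ and $\hat f(x,\hat\theta)=\hat\theta^3$.
Both forms of path connectedness hold, variability holds everywhere, each graph has one edge, and trajectories match over every horizon.
The entanglement map $v(\theta)=\theta^{1/3}$ is a bijection, but it is not differentiable at $0$.

\paragraph{Example D. No Extra Time Step.}
Keep the true system of Example~C, and take $T=1$ and $\hat f(x,\hat\theta)=x+\hat\theta$.
Trajectories of horizon $T$ are matched by the diffeomorphisms $v(\theta,x)=\theta-x$, which depend on the state.
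So $T+1$ cannot be replaced by $T$ in assumption~\ref{as:obs}.

\paragraph{Example E. A Non-Convex Domain.}
Let $\X=\R^2$, $\Theta=(0,1)\times\big((0,1)\cup(2,3)\big)$ and $f(x,\theta)=(\sin\theta_1,\,e^{x_1}\theta_2)$.
Let $v$ fix the lower square and translate the upper one by $(2\pi,0)$, and define $\hat f$ on $\hat\Theta=v(\Theta)$ by the same formula as $f$.
Here $f_\theta^2$ is constant and $\Theta_*=\Theta$, and all hypotheses of Theorem~\ref{thm:main} hold.
The entanglement graph is the identity, but $v_1$ is not a function of $\theta_1$ alone on the whole of $\Theta$.

\end{document}
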